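\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\dfc}{\mathrm{def}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Global Optimality and Long-Time Convergence Analysis of\\ Online Neural Actor-Critic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the online neural actor-critic algorithm of Lam, Sirignano and Wang learns a globally optimal policy when its exploration decays slowly enough, and we find the exact threshold. Let the actor learning rate and the exploration rate decay like $t^{-\beta}$ and $t^{-\varepsilon}$, within the range where the critic is known to converge. If $\beta+\varepsilon<1$, the rewards are nonnegative and the restart distribution has full support, then every solution of the infinite-width limit ODE approaches the optimal value. The last-iterate gap has exact order $t^{-\varepsilon}$, and nothing is assumed about the trajectory. If $\beta+\varepsilon\ge1$, there is a three-action problem on which the limit actor is trapped with positive probability. We also strengthen the known weak convergence to the ODE on fixed time intervals to a quantitative bound on growing intervals. With logarithmic exploration and a unique optimal policy, the log-policy and the critic at width $N$ stay within $N^{-1/2}$ of the ODE for $N^2$ training steps, both up to logarithmic factors. Finally, finite networks reach any prescribed accuracy with polynomial width and polynomially many samples. The mechanism is that uncorrected $\epsilon$-greedy sampling acts on the actor as a logarithmic barrier.
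\end{abstract}

\section{Introduction}

An actor-critic algorithm trains two models together \cite{KT}. The actor represents a policy, and the critic estimates the value of that policy and supplies the direction in which the actor moves. In the online version, each new transition of the Markov chain triggers one gradient step for each model. Lam, Sirignano and Wang \cite{LSW} analysed this algorithm for single-layer networks with $N$ hidden units, in the neural tangent kernel (NTK) scaling. They showed that the time-rescaled network outputs converge weakly, on each fixed time interval, to an ODE with Gaussian initial condition. They then studied the convergence of the limit actor to a stationary point.

Two questions remain. First, a softmax policy gradient vanishes near every deterministic policy, so stationarity does not imply that the learned policy is good. The optimality result \cite[Theorem 3.10]{LSW} assumes that the trajectory keeps a bounded density ratio with an optimal policy, which its authors note may not be verifiable. Second, the weak limit has no rate and its horizon is fixed. It therefore does not say how wide a network must be for the large-time behaviour of the ODE to be relevant.

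We answer both questions without changing the algorithm or its family of learning and exploration rates. Theorem \ref{thm:limit} gives a rate of convergence to the ODE, on horizons that grow polynomially with $N$. Theorem \ref{thm:global} proves global optimality of the ODE, with the exact last-iterate rate, when $\beta+\varepsilon<1$. Theorem \ref{thm:sharp} shows that this threshold is sharp. All the schedules in \cite[Theorem 3.10]{LSW} lie on its other side, so the density ratio assumption cannot be removed from that theorem. Theorem \ref{thm:finite} transfers optimality to finite networks.

\subsection{Literature Review: Limits and Optimality of Actor-critic Algorithms}

\paragraph{ODE limits} The classical ODE method is developed in \cite{BMP,Borkar}. The NTK was introduced in \cite{JGH}, and an NTK limit for Q-learning was derived in \cite{SS}. Wang and Sirignano \cite{WS} proved global optimality, at rate $O(1/\log t)$, for the ODE limit of a \emph{tabular} online actor-critic algorithm. Like us, they take rewards in $[0,1]$ and a fully supported initial distribution. The closest work after \cite{LSW} is by Georgoudios, Sirignano and Spiliopoulos \cite{GSS}. For normalisations strictly between $N^{-1/2}$ and $N^{-1}$, they expand the outputs in powers of $N$ on a fixed time interval. They also prove convergence of the limit actor to a stationary point when the product of the learning and exploration rates is integrable. Our positive results concern schedules for which this product is not integrable.

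\paragraph{Finite time analysis} Global guarantees are known for several other actor-critic and policy gradient methods; see \cite{WCYW,CHS,Gaur} for neural models and \cite{Kumar,HC,CSS} for tabular and linear ones. The neural results use inner loops for the critic, and assume conditions such as bounded distribution mismatch or gradient domination. Many of these works have better sample complexity exponents than ours. They do not cover the unregularised, unprojected, single-loop neural algorithm studied here.

\paragraph{Softmax policy gradients and exploration} Exact tabular softmax policy gradient converges globally \cite{AKLM,Mei20}. With linear features it can fail even when the rewards are realisable \cite{Mei23,Lin}. Our counterexample uses the three-action geometry identified in \cite{Mei23,Lin}. We show that this geometry occurs for the NTK, and that it survives a learned critic and exploration down to the threshold. An explicit logarithmic barrier is known to enforce near-optimality in the tabular case \cite{AKLM,ZKOB}. It is also known that uncorrected off-policy REINFORCE with positive rewards maximises a weighted log-likelihood; see, e.g., \cite{TOPR}. We use both ideas. In our setting, however, the weights of the barrier depend on the policy and on the critic, so the dynamics need not be a gradient flow.

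\subsection{Our Mathematical Approach}

The actor $f$ is updated with actions drawn from $g=(1-\eta)f+\eta/\#\A$, without importance weights. If $q\ge0$ is the clipped critic, the mean update at a state $x$ is
\[
(1-\eta)\sum_a f(x,a)q(x,a)\nabla\log f(x,a)+\frac{\eta}{\#\A}\sum_a q(x,a)\nabla\log f(x,a).
\]
The first term is a policy gradient. The second is the gradient of a logarithmic barrier with frozen weights.

We first show that the value function converges. If its limit were not optimal, the barrier would force the logits to grow at least like $\int_0^t\zeta_s\eta_s\,ds$, where $\zeta$ is the actor learning rate. An energy estimate in the metric of the inverse kernel shows that they grow at most like $\log(1/\eta_t)$. These two bounds conflict precisely when $\beta+\varepsilon<1$. A recentred version of the same energy gives the rate.

For finite $N$, a Poisson equation shows that the algorithm is close to a path that solves the ODE up to a small forcing term. Near a unique optimal policy the barrier makes the ODE contracting, so this forcing does not accumulate over time.

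\subsection{Organisation of the analysis}

The algorithm is defined in Section \ref{s:alg} and the results are stated in Section \ref{s:main}. Section \ref{s:derive} compares the algorithm with the ODE, and Section \ref{s:ode} studies the ODE as $t\to\infty$. Section \ref{s:long} combines the two on growing horizons. No theorem of \cite{LSW} is used in the proofs.

\section{Actor-Critic Algorithms}\label{s:alg}

The assumptions of this section are in force throughout the paper.

\subsection{Markov Decision Processes}

We consider a Markov decision process (MDP) with states $\X$, actions $\A$, transition kernel $p$, initial distribution $\rho_0$, reward $r$ and discount factor $\gamma\in(0,1)$. State-action pairs are written $\xi=(x,a)$.

\begin{assumption}\label{as:mdp}
The set $\X\times\A\subset\R^d$ has finite size $M$, and $\#\A\ge2$. Any two distinct state-action pairs are linearly independent, and $|r(\xi)|\le1$ for all $\xi$.
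\end{assumption}

Functions on $\X\times\A$ are vectors in $\R^M$, with standard basis $(\mathbf e_\xi)$, and scalar functions act on them entrywise. We write $|\cdot|$ for Euclidean and operator norms, and $\|u\|_{B}=(u^\top Bu)^{1/2}$ for positive definite $B$. Positive constants $c,C$ may change from line to line. They may depend on the MDP and on the activation, initial law and rates defined below, but never on $N$ or $t$. Any further dependence is stated.

\subsection{Policies and Value Functions}

A policy $f$ assigns a probability vector $f(x,\cdot)$ to each state. It induces the transition matrices
\[
\PP_f(\xi,(x',a'))=p(x'|\xi)f(x',a'),\qquad \bar\PP_f(x,x')=\sum_af(x,a)p(x'|x,a).
\]
Its value functions and objective are
\[
V^f=(I-\gamma\PP_f)^{-1}r,\qquad \bar V^f(x)=\sum_af(x,a)V^f(x,a),\qquad J(f)=\rho_0^\top\bar V^f.
\]
Put $\Delta^f(x,a)=\bar V^f(x)-V^f(x,a)$. The normalised visiting measure $\nu^f=(1-\gamma)\rho_0^\top(I-\gamma\bar\PP_f)^{-1}$ is the stationary law of $\gamma\bar\PP_f+(1-\gamma)\mathbf 1\rho_0^\top$, and $\nu^f(x)\ge(1-\gamma)\rho_0(x)$. All these quantities are smooth functions of $f$ on a neighbourhood of the compact set of policies.

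The Bellman equation gives the performance difference identity \cite{KL}
\begin{equation}\label{eq:pd}
\bar V^f-\bar V^g=(I-\gamma\bar\PP_g)^{-1}\sum_ag(\cdot,a)\Delta^f(\cdot,a).
\end{equation}
Fix a deterministic policy $f^*$ that is optimal from every state, with actions $a^*(x)$. Denote its associated quantities by $V^*,J^*,\Delta^*,\nu^*$, and let $S=\{\xi:\Delta^*(\xi)>0\}$ be the set of suboptimal pairs. By \eqref{eq:pd},
\begin{equation}\label{eq:gap}
J^*-J(f)=\frac1{1-\gamma}\sum_{(x,a)\in S}\nu^f(x)f(x,a)\Delta^*(x,a).
\end{equation}
Let $f=\mathrm{Softmax}(P)$, that is, $f(x,a)=e^{P(x,a)}/\sum_{a'}e^{P(x,a')}$. The policy gradient formula \cite[Lemma C.1]{AKLM} reads
\begin{equation}\label{eq:pg}
(1-\gamma)\nabla_PJ(f)=G(f),\qquad G(f)(x,a):=-\nu^f(x)f(x,a)\Delta^f(x,a).
\end{equation}

\begin{assumption}\label{as:erg}
For the uniform policy $\mathsf 1$, there is $n_0\ge1$ such that every entry of $\PP_{\mathsf 1}^{n_0}$ is positive.
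\end{assumption}

For a fully supported policy $g$, let $\pi^g$ be the stationary law of $\PP_g$, and set $L_g=\mathrm{diag}(\pi^g)(I-\gamma\PP_g)$. The following facts are standard; see \cite{TVR} for \eqref{eq:coercive} and \cite{OC} for the perturbation bound.

\begin{lemma}\label{lem:chain}
Let $g=(1-\eta)\,\mathrm{Softmax}(P)+\eta/\#\A$ with $\eta\in(0,1]$. All entries of $\PP_g^{n_0}$, $\bar\PP_g^{n_0}$ and $\pi^g$ are at least $c\eta^{n_0}$, and
\begin{equation}\label{eq:coercive}
u^\top L_gu\ge c\eta^{n_0}|u|^2,\qquad u\in\R^M.
\end{equation}
Moreover, $g$, $\pi^g$ and $L_g$ are globally Lipschitz functions of $(\log\eta,P)$.
\end{lemma}

\begin{proof}
The lower bounds follow from $\PP_g\ge\eta\PP_{\mathsf 1}$. Since $\PP_g$ has norm one on $L^2(\pi^g)$, we have $u^\top L_gu\ge(1-\gamma)\sum_\xi\pi^g(\xi)u(\xi)^2$, which gives \eqref{eq:coercive}.

Differentiation shows that $\log g$ is globally Lipschitz in $(\log\eta,P)$. By the Markov chain tree theorem \cite{AT}, $\pi^g(\xi)$ is proportional to the sum, over spanning trees directed towards $\xi$, of the product of the $M-1$ transition probabilities on the edges. Hence $\max|\log\pi^g-\log\pi^{g'}|\le2M\max|\log g-\log g'|$, and the last claim follows.
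\end{proof}

\subsection{Online Neural Network Actor-critic Algorithm}

A hidden unit with parameters $(b,w)\in\R\times\R^d$ has output $\Psi(b,w)=(b\,\sigma(w\cdot\xi))_\xi\in\R^M$. Let $\Phi(b,w)$ be its transposed Jacobian, whose column $\xi$ is $(\sigma(w\cdot\xi),\,b\sigma'(w\cdot\xi)\xi)$. After $k$ steps, the actor and critic networks are
\[
\mathsf P_k=\frac1{\sqrt N}\sum_{i=1}^N\Psi(\theta^i_k),\qquad \mathsf Q_k=\frac1{\sqrt N}\sum_{i=1}^N\Psi(\omega^i_k).
\]

\begin{assumption}\label{as:net}
The activation $\sigma\in C_b^2(\R)$ is not constant. The $2N$ initial parameters $\theta^i_0,\omega^i_0$ are independent, with a common absolutely continuous law $\mu_0$. Under $\mu_0$, $|b|\le1$, $\E[b\mid w]=0$, and $w$ has full support.
\end{assumption}

\begin{assumption}\label{as:rates}
The critic learning rate is a constant $\alpha>0$. The actor learning rate is $\zeta_t=(1+t)^{-\beta}$ with $\beta\in(0,1]$. The exploration rate is either $\eta_t=(1+t)^{-\varepsilon}$ with $\varepsilon>0$, or $\eta_t=(1+\log^2(1+t))^{-1}$. In the logarithmic case we set $\varepsilon=0$.
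\end{assumption}

In all cases $|\dot\zeta_t|/\zeta_t+|\dot\eta_t|/\eta_t\le C/(1+t)$. Define
\[
\mathsf f_k=\mathrm{Softmax}(\mathsf P_k),\qquad \mathsf g_k=(1-\eta_{k/N})\mathsf f_k+\frac{\eta_{k/N}}{\#\A},\qquad \clip(u)=\max\Big(0,\min\Big(u,\frac2{1-\gamma}\Big)\Big).
\]
Two chains $\xi_k=(x_k,a_k)$ and $\tilde\xi_k=(\tilde x_k,\tilde a_k)$ start from $x_0,\tilde x_0\sim\rho_0$. At step $k$ the algorithm samples
\[
a_k\sim\mathsf g_k(x_k,\cdot),\quad x_{k+1}\sim p(\cdot|\xi_k),\qquad \tilde a_k\sim\mathsf g_k(\tilde x_k,\cdot),\quad\tilde x_{k+1}\sim\gamma p(\cdot|\tilde\xi_k)+(1-\gamma)\rho_0.
\]
It then takes one temporal difference step and one policy gradient step:
\begin{equation}\label{eq:updates}
\omega^i_{k+1}=\omega^i_k+\frac{\alpha}{N^{3/2}}\Phi(\omega^i_k)\hat F_k,\qquad
\theta^i_{k+1}=\theta^i_k+\frac{\zeta_{k/N}}{N^{3/2}}\Phi(\theta^i_k)\hat v_k,
\end{equation}
where
\begin{align*}
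\hat F_k&=\Big(r(\xi_k)+\gamma\sum_a\mathsf g_k(x_{k+1},a)\mathsf Q_k(x_{k+1},a)-\mathsf Q_k(\xi_k)\Big)\mathbf e_{\xi_k},\\
\hat v_k&=\clip(\mathsf Q_k(\tilde\xi_k))\Big(\mathbf e_{\tilde\xi_k}-\sum_a\mathsf f_k(\tilde x_k,a)\mathbf e_{(\tilde x_k,a)}\Big).
\end{align*}
This is Algorithm 1 of \cite{LSW} in vector notation. We write $\mathsf Z_k=(\mathsf P_k,\mathsf Q_k)$. The time-rescaled processes are $Z^N_t=(P^N_t,Q^N_t)=\mathsf Z_{\lfloor Nt\rfloor}$ and $f^N_t=\mathsf f_{\lfloor Nt\rfloor}$.

\section{Main Result}\label{s:main}

Let $A=\int\Phi^\top\Phi\,d\mu_0$ be the NTK, and let $\Sigma=\int\Psi\Psi^\top d\mu_0$. Both matrices are positive definite; the standard argument is recalled in Appendix \ref{app}. Given $t$ and $Z=(P,Q)$, set $f=\mathrm{Softmax}(P)$, $g=(1-\eta_t)f+\eta_t/\#\A$ and $q=\clip(Q)$, and define
\begin{equation}\label{eq:fields}
F(t,Z)=-L_g(Q-V^g),\qquad
v(t,Z)(x,a)=\nu^g(x)\Big[g(x,a)q(x,a)-f(x,a)\sum_{a'}g(x,a')q(x,a')\Big].
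\end{equation}
The limit ODE of \cite{LSW}, written with the normalised visiting measure, is
\begin{equation}\label{eq:ode}
\dot Q_t=\alpha AF(t,Z_t),\qquad\dot P_t=\zeta_tAv(t,Z_t).
\end{equation}
The field $v$ is bounded. By Lemma \ref{lem:chain}, $F$ and $v$ are Lipschitz in $(\log\eta_t,P,Q)$ on any set where $Q$ is bounded, and $F$ grows at most linearly. So \eqref{eq:ode} has unique global solutions, and its flow maps are homeomorphisms of $\R^{2M}$. The \emph{limit process} is the solution for which $P_0$ and $Q_0$ are independent with law $\mathcal N(0,\Sigma)$.

The long-time results use the following additional conditions.

\begin{assumption}\label{as:pos}
We have $r\ge0$, $\rho_0(x)>0$ for all $x$, and $S\ne\emptyset$.
\end{assumption}

If $S=\emptyset$ then every policy is optimal. Assumption \ref{as:pos} forces $r\not\equiv0$, so $V^*\ge V^{\mathsf 1}>0$ entrywise by Assumption \ref{as:erg}. Set $\ell=\ell_N=\sqrt{\log N/N}$.

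\begin{theorem}[Quantitative Limit Evolution]\label{thm:limit}
Let $\delta\in(0,1)$. The algorithm and the limit process can be coupled so that each of the following holds with probability at least $1-\delta$, for all sufficiently large $N$.
\begin{enumerate}
\item[(i)] For fixed $T$, we have $\sup_{t\le T}|Z^N_t-Z_t|\le C_{T,\delta}\,\ell_N$, and no hidden unit moves by more than $C_{T,\delta}N^{-1/2}$ up to time $T$.
\item[(ii)] Suppose that Assumption \ref{as:pos} holds, the optimal policy is unique, $2n_0\varepsilon<\beta$ and $\beta+\varepsilon<1$. Define $T_N$ by $(1+T_N)\eta_{T_N}^{-4n_0}=N/\log^3N$. Then
\begin{equation}\label{eq:long}
|\log f^N_t-\log f_t|+|Q^N_t-Q_t|\le C_\delta\,\ell_N\,\eta_t^{-2n_0}\qquad\text{for all }t\le T_N.
\end{equation}
\end{enumerate}
\end{theorem}

For logarithmic exploration and any $\beta<1$, the error in \eqref{eq:long} is $O(N^{-1/2}\log^{4n_0+1/2}N)$. It holds for a number of training steps of order $N^2/\log^{8n_0+3}N$.

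\begin{theorem}[Global Convergence of the Actor and Critic]\label{thm:global}
Suppose that Assumption \ref{as:pos} holds and
\begin{equation}\label{eq:regime}
n_0\varepsilon<\beta,\qquad\beta+\varepsilon<1.
\end{equation}
There are constants $c,C>0$ such that every solution of \eqref{eq:ode} satisfies, for all sufficiently large $t$,
\begin{equation}\label{eq:rate}
c\eta_t\le J^*-J(f_t)\le C\eta_t,\qquad|Q_t-V^*|\le C\eta_t,\qquad\min_{\xi\notin S}f_t(\xi)\ge c.
\end{equation}
If the optimal policy is unique, then $f_t(\xi)/\eta_t\to V^*(\xi)/(\#\A\,\Delta^*(\xi))$ for each $\xi\in S$, and
\begin{equation}\label{eq:constant}
\lim_{t\to\infty}\frac{J^*-J(f_t)}{\eta_t}=c_*:=\frac1{(1-\gamma)\#\A}\sum_{(x,a)\in S}\nu^*(x)V^*(x,a).
\end{equation}
\end{theorem}

The first inequality in \eqref{eq:regime} is the condition used for critic convergence in \cite[Theorem 3.5]{LSW}. The second cannot be relaxed.

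\begin{theorem}[Sharpness of the Threshold]\label{thm:sharp}
Let $\varepsilon<\beta$ and $\beta+\varepsilon\ge1$. Take $d=2$, any $\gamma$ and $\alpha$, and any $\sigma$ and $\mu_0$ as in Assumption \ref{as:net} with $\int|w|^2d\mu_0<\infty$. There is an MDP with one state and three actions, satisfying Assumptions \ref{as:mdp}, \ref{as:erg} (with $n_0=1$) and \ref{as:pos}, for which the limit process has $J(f_t)\to J^*/2<J^*$ with positive probability.
\end{theorem}

\begin{theorem}[Optimality of Finite Networks]\label{thm:finite}
Suppose that Assumption \ref{as:pos} and \eqref{eq:regime} hold. There are $c,C>0$ with the following property. For every $\delta\in(0,1)$ there are $t_\delta$ and $N_\delta$ such that, for $N\ge N_\delta$, with probability at least $1-\delta$,
\[
c\eta_t\le J^*-J(f^N_t)\le C\eta_t\qquad\text{for all }t\in[t_\delta,N^{1/5}].
\]
Under the hypotheses of Theorem \ref{thm:limit}(ii), $(J^*-J(f^N_{t_N}))/\eta_{t_N}\to c_*$ in probability whenever $t_N\to\infty$ and $t_N\le T_N$.
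\end{theorem}

\begin{remark}\leavevmode
\begin{itemize}
\item With $\beta=n_0/(n_0+1)$, Theorem \ref{thm:global} gives the last-iterate rate $t^{-\varepsilon}$ for any $\varepsilon<1/(n_0+1)$. The conditional bound in \cite[Theorem 3.10]{LSW} concerns the best iterate and has exponent below $1/(n_0+2)$. If $n_0$ is unknown, logarithmic exploration with any $\beta<1$ is admissible.
\item The last bound in \eqref{eq:rate} shows that the density ratio condition \cite[Assumption 3.8]{LSW} holds automatically in our regime. It fails in the example of Theorem \ref{thm:sharp}.
\item For power-law exploration, Theorem \ref{thm:finite} gives accuracy $1/n$ with width $O(n^{5/\varepsilon})$ and $O(n^{6/\varepsilon})$ samples, even when optimal actions are tied. The implied constants depend on the problem and on $\delta$, and we do not estimate them.
\item A sign condition on $r$ is needed because the clipping removes negative values. If $r<0$ everywhere, Lemma \ref{lem:critic} gives $Q_t<0$ eventually, and the actor stops at a fully supported policy. Replacing $r$ by $(1+r)/2$ ensures $r\ge0$ and preserves the optimal policies.
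\end{itemize}
\end{remark}

\section{Quantitative derivation of the limit ODEs}\label{s:derive}

We show that the algorithm stays close to a Lipschitz path that almost solves \eqref{eq:ode}, in the following sense.

\begin{definition}
The \emph{defect} of a locally Lipschitz path $\tilde Z=(\tilde P,\tilde Q)$ is
\[
\dfc_t(\tilde Z)=\Big|\frac{d\tilde Q_t}{dt}-\alpha AF(t,\tilde Z_t)\Big|+\Big|\frac1{\zeta_t}\frac{d\tilde P_t}{dt}-Av(t,\tilde Z_t)\Big|.
\]
The path is an \emph{approximate solution} if $\dfc_t(\tilde Z)\le1/(1+t)$. Inequalities that involve derivatives are understood to hold for almost every $t$.
\end{definition}

In this section we fix $\delta\in(0,1)$ and a level $B\ge1$. Constants may depend on both, and $N$ is large.

\subsection{Evolution of the Pre-limit Processes}

Define the empirical kernels and the largest displacement of a hidden unit by
\[
\mathsf A^P_k=\frac1N\sum_i(\Phi^\top\Phi)(\theta^i_k),\qquad\mathsf A^Q_k=\frac1N\sum_i(\Phi^\top\Phi)(\omega^i_k),\qquad\mathsf D_k=\max_i\big(|\theta^i_k-\theta^i_0|\vee|\omega^i_k-\omega^i_0|\big).
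\]
Write $A^P_t,A^Q_t,D_t$ for their values at $k=\lfloor Nt\rfloor$. Introduce the stopping time
\[
\tau=N^2\wedge\inf\{k:|\mathsf Q_k|>B\text{ or }\mathsf D_k>1\}.
\]
The map $\Phi$ is bounded and Lipschitz on $\{|b|\le3\}$. For $k<\tau$, one step of \eqref{eq:updates} therefore moves a critic unit by at most $CN^{-3/2}$, and an actor unit by at most $C\zeta_{k/N}N^{-3/2}$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\mathsf Q_{k+1}-\mathsf Q_k=\frac\alpha N\mathsf A^Q_k\hat F_k+O(N^{-5/2}),\qquad
\mathsf P_{k+1}-\mathsf P_k=\zeta_{k/N}\Big(\frac1N\mathsf A^P_k\hat v_k+O(N^{-5/2})\Big).
\end{equation}

For the initial condition we use \cite[Theorem 1]{EMZ}. It states that if $X_1,\dots,X_N\in\R^m$ are i.i.d., centred and satisfy $|X_1|\le L$, then $N^{-1/2}\sum_iX_i$ is within $L\sqrt{m(32+2\log_2N)/N}$, in quadratic Wasserstein distance, of the centred Gaussian with the same covariance. We can thus draw the Gaussian vector $Z_0$ jointly with the initial parameters, before training, so that $\E|\mathsf Z_0-Z_0|^2\le C\ell^2$. The initial kernels are averages of bounded i.i.d.\ matrices with mean $A$. By Chebyshev's inequality, with probability at least $1-\delta/4$,
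\begin{equation}\label{eq:init}
|\mathsf Z_0-Z_0|+|\mathsf A^P_0-A|+|\mathsf A^Q_0-A|\le C\ell.
\end{equation}
On this event, the Lipschitz property of $\Phi$ and the step bounds give, for $t\le\tau/N$,
\begin{equation}\label{eq:kernel}
\begin{gathered}
|A^Q_t-A|+|A^P_t-A|\le C(\ell+D_t),\qquad D_t\le CtN^{-1/2},\\
|A^Q_t-A|\le C\ell(1+t),\qquad|A^P_t-A|\le C\ell\Big(1+\int_0^t\zeta_s\,ds\Big).
\end{gathered}
\end{equation}

\subsection{Poisson Equations}

The next lemma is a high-probability form of the Poisson equation argument of \cite{BMP,WS,LSW}. It keeps track of the exploration rate.

\begin{lemma}\label{lem:poisson}
With probability at least $1-1/N$, the following holds for all integers $n\ge0$ and $j$ with $\eta_n^{-n_0}\le N^{1/4}$ and $nN\le j\le((n+1)N)\wedge\tau$. If $\mathsf M_k$ is the sequence $\mathsf A^Q_k$ or one of the sequences $\Phi(\omega^i_k)$, then
\[
\Big|\frac1N\sum_{k=nN}^{j-1}\mathsf M_k\big(\hat F_k-F(k/N,\mathsf Z_k)\big)\Big|\le C\ell\eta_n^{-n_0}.
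\]
If $\mathsf M_k$ is $\mathsf A^P_k$ or one of the sequences $\Phi(\theta^i_k)$, then
\[
\Big|\frac1N\sum_{k=nN}^{j-1}\zeta_{k/N}\mathsf M_k\big(\hat v_k-v(k/N,\mathsf Z_k)\big)\Big|\le C\zeta_n\ell\eta_n^{-n_0}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal F_k$ be generated by $Z_0$ and the history just before $a_k$ and $\tilde a_k$ are drawn. Given $\mathcal F_k$, the state $x_{k+1}$ has law $\bar\PP_k(x_k,\cdot)$, where $\bar\PP_k=\bar\PP_{\mathsf g_k}$. Let the row vector $\bar\pi_k$ be the stationary law of $\bar\PP_k$, so that $\pi^{\mathsf g_k}(x,a)=\bar\pi_k(x)\mathsf g_k(x,a)$. Define
\[
h_k(x)=\mathsf M_k\sum_a\mathsf g_k(x,a)\,(r+\gamma\PP_{\mathsf g_k}\mathsf Q_k-\mathsf Q_k)(x,a)\,\mathbf e_{(x,a)}.
\]
Then $\E[\mathsf M_k\hat F_k\mid\mathcal F_k]=h_k(x_k)$ and $\bar\pi_kh_k=\mathsf M_kF(k/N,\mathsf Z_k)$.

On the block $nN\le k\le(n+1)N$, the rates $\eta_{k/N}$ and $\zeta_{k/N}$ are comparable to $\eta_n$ and $\zeta_n$. Lemma \ref{lem:chain} and Doeblin's bound give $|\bar\PP_k^m-\mathbf 1\bar\pi_k|\le C(1-c\eta_n^{n_0})^{\lfloor m/n_0\rfloor}$. Hence
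\[
U_k=(I-\bar\PP_k+\mathbf 1\bar\pi_k)^{-1}=I+\sum_{m\ge1}(\bar\PP_k^m-\mathbf 1\bar\pi_k)
\]
has norm at most $C\eta_n^{-n_0}$. The function $u_k=U_kh_k$ solves the Poisson equation $u_k-\bar\PP_ku_k=h_k-\bar\pi_kh_k$. Before $\tau$, each of $h_k$, $\bar\PP_k$ and $\bar\pi_k$ is bounded and changes by $O(1/N)$ per step, by \eqref{eq:taylor} and Lemma \ref{lem:chain}. The resolvent identity then gives
\[
|u_k|\le C\eta_n^{-n_0},\qquad|u_{k+1}-u_k|\le C\eta_n^{-2n_0}/N.
\]
Now decompose
\begin{align*}
\mathsf M_k\hat F_k-\bar\pi_kh_k={}&\big[\mathsf M_k\hat F_k-h_k(x_k)+u_k(x_{k+1})-\bar\PP_ku_k(x_k)\big]\\
&+\big[u_k(x_k)-u_{k+1}(x_{k+1})\big]+(u_{k+1}-u_k)(x_{k+1}).
\end{align*}
The first bracket, multiplied by $\mathbf 1_{\{k<\tau\}}$, is a martingale difference bounded by $C\eta_n^{-n_0}$. By the Azuma--Hoeffding inequality, its sum is at most $C\eta_n^{-n_0}\sqrt{N\log N}$ outside an event of probability $N^{-5}$. The second bracket telescopes. Together with the last term it contributes at most $C\eta_n^{-2n_0}\le C\eta_n^{-n_0}N^{1/4}$. Dividing by $N$ gives the first bound.

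For the actor, use the matrices $(\zeta_{k/N}/\zeta_n)\mathsf M_k$ and the transition matrix $\gamma\bar\PP_k+(1-\gamma)\mathbf 1\rho_0^\top$. The latter satisfies the same minorisation and has stationary law $\nu^{\mathsf g_k}$. Under this law the conditional mean of $\hat v_k$ averages to $v(k/N,\mathsf Z_k)$, so the argument is unchanged. A union bound over the $O(N^3)$ choices of $(n,j,\mathsf M)$ completes the proof.
\end{proof}

\subsection{Identification of the Limit}

Let $\Omega_N$ be the event on which \eqref{eq:init} and the conclusion of Lemma \ref{lem:poisson} hold. Its probability is at least $1-\delta/2$.

\begin{proposition}\label{prop:path}
On $\Omega_N$, let $T\le\tau/N$ satisfy $\eta_T^{-n_0}\le N^{1/4}$. There is a Lipschitz path $\tilde Z$ on $[0,T]$ with $\tilde Z_0=\mathsf Z_0$ such that
\begin{align}
|\tilde Z_t-Z^N_t|&\le C\ell\eta_t^{-n_0},\label{eq:close}\\
\dfc_t(\tilde Z)&\le C\big(\ell\eta_t^{-n_0}+|A^Q_t-A|\,|F(t,Z^N_t)|+|A^P_t-A|\,|v(t,Z^N_t)|\big).\label{eq:defect}
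\end{align}
In particular, $\dfc_t(\tilde Z)\le C\ell(\eta_t^{-n_0}+1+t)$. Moreover, for $t\le T$,
\begin{equation}\label{eq:disp}
D_t\le\frac C{\sqrt N}\Big(\int_0^t\big(|F(s,Z^N_s)|+\zeta_s|v(s,Z^N_s)|\big)\,ds+(1+t)\ell\eta_t^{-n_0}\Big).
\end{equation}
\end{proposition}

\begin{proof}
For an integer $n$ and $t\in[n,n+1]\cap[0,T]$, set
\[
\mathcal R^n_t=Q^N_t-Q^N_n-\alpha\int_n^tA^Q_sF(s,Z^N_s)\,ds.
\]
The integral differs from its Riemann sum on the grid $k/N$ by $O(1/N)$. So \eqref{eq:taylor} and Lemma \ref{lem:poisson} give $|\mathcal R^n_t|\le C\ell\eta_n^{-n_0}$. Define
\[
\tilde Q_t=Q^N_t-\mathcal R^n_t+(t-n)\mathcal R^n_{n+1},
\]
omitting the last term if $n+1>T$. This path is Lipschitz and agrees with $Q^N$ at integer times. Its derivative is $\alpha A^Q_tF(t,Z^N_t)+O(\ell\eta_t^{-n_0})$. The same construction gives a path $\tilde P$ with derivative $\zeta_t\big(A^P_tv(t,Z^N_t)+O(\ell\eta_t^{-n_0})\big)$, and \eqref{eq:close} holds.

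Since $|\tilde Q_t|\le B+1$, we may use the Lipschitz property of $F$ and $v$ to replace $Z^N_t$ by $\tilde Z_t$. This proves \eqref{eq:defect}, and the next claim follows from \eqref{eq:kernel}. For \eqref{eq:disp}, sum \eqref{eq:updates} over at most $1+t$ blocks and apply Lemma \ref{lem:poisson} with $\Phi(\omega^i_k)$ and $\Phi(\theta^i_k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}(i)]
Choose $R$ so that $|Z_0|\le R$ with probability at least $1-\delta/2$. Let $B-1$ bound $|Q_t|$ on $[0,T]$ for all such $Z_0$. On $\Omega_N\cap\{|Z_0|\le R\}$, apply Proposition \ref{prop:path} on $[0,T\wedge(\tau/N)]$. The defect is $O(\ell)$, so Gronwall's inequality, \eqref{eq:init} and \eqref{eq:close} give $|Z^N_t-Z_t|\le C_{T,\delta}\ell$ on this interval. At its right endpoint we have $|Q^N_t|<B$, and $D_t\le CTN^{-1/2}<1$ by \eqref{eq:kernel}. Hence $\tau>NT$.
\end{proof}

\section{Analysis of the limiting ODE}\label{s:ode}

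Several estimates in this section are proved for approximate solutions, so that they can be reused for finite networks. Along a path $Z_t=(P_t,Q_t)$ we write $f_t,g_t,q_t,v_t$ for the quantities in \eqref{eq:fields}, and we often drop the index $t$.

\begin{lemma}[Comparison Lemma]\label{lem:comp}
Let $W\ge0$ be locally Lipschitz, $\mathfrak a>0$ locally integrable and $\mathfrak b>0$ continuously differentiable. Suppose that $\dot W\le\mathfrak a(\mathfrak b-W)$ and $|\dot{\mathfrak b}|\le\mathfrak a\mathfrak b/2$ on an interval starting at $t_1$. Then $W_t/\mathfrak b_t\le\max(W_{t_1}/\mathfrak b_{t_1},2)$ on that interval. If the interval is $[t_1,\infty)$ and $\int^\infty\mathfrak a=\infty$, then $\limsup_{t\to\infty}W_t/\mathfrak b_t\le2$.
\end{lemma}

\begin{proof}
Integrate the inequality $\frac d{dt}(W/\mathfrak b)\le\frac{\mathfrak a}2(2-W/\mathfrak b)$.
\end{proof}

In every application we have $|\dot{\mathfrak b}_t|\le C\mathfrak b_t/(1+t)$ and $(1+t)\mathfrak a_t\to\infty$, so the condition on $\mathfrak b$ holds for large $t$. Note that \eqref{eq:regime} gives
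\begin{equation}\label{eq:scales}
\zeta_t=o(\eta_t^{n_0}),\qquad\frac1{1+t}=o(\zeta_t\eta_t).
\end{equation}

\subsection{Critic Convergence}

As in \cite{LSW}, we measure the critic error $\phi_t=Q_t-V^{g_t}$ by $E_t=\|\phi_t\|_{A^{-1}}$.

\begin{lemma}\label{lem:critic}
Let $n_0\varepsilon<\beta$. Every approximate solution satisfies
\begin{equation}\label{eq:critic}
\dot E_t\le-c\eta_t^{n_0}E_t+C\zeta_t|v_t|+\frac C{1+t},\qquad E_t\le C(1+E_0)\,\zeta_t\eta_t^{-n_0}.
\end{equation}
There is also a time $t_0$ such that, if $E_{t_1}\le\zeta_{t_1}\eta_{t_1}^{-n_0}$ for some $t_1\ge t_0$, then $E_t\le C\zeta_t\eta_t^{-n_0}$ for all $t\ge t_1$. Neither $t_0$ nor the constants depend on the path.
\end{lemma}

\begin{proof}
We have $|\frac d{dt}V^{g_t}|\le C(|\dot P_t|+|\dot\eta_t|)$. Therefore $|\dot\phi+\alpha AL_g\phi|\le C\zeta|v|+C/(1+t)$. Taking the inner product with $A^{-1}\phi$ and using \eqref{eq:coercive} gives the differential inequality. Its last two terms are at most $C\zeta_t$. The other claims follow from Lemma \ref{lem:comp} with $\mathfrak a=c\eta^{n_0}$ and $\mathfrak b=C\zeta\eta^{-n_0}$, together with the bound $E_t\le E_0+Ct$ on the initial interval.
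\end{proof}

\subsection{Actor Convergence}

The policy depends only on differences of logits. Let $\I=\{(x,a):a\ne a^*(x)\}$, and define $\Gamma:\R^M\to\R^{\I}$ by
\[
(\Gamma P)(x,a)=P(x,a)-P(x,a^*(x)).
\]
Put $z=\Gamma P=\Gamma\log f$ and $K=\Gamma A\Gamma^\top$. The matrix $K$ is positive definite. Since $\sum_av(x,a)=0$, we have $v=\Gamma^\top v_\I$, where $v_\I$ is the restriction of $v$ to $\I$. Along a solution of \eqref{eq:ode}, it follows that
\begin{equation}\label{eq:z}
\dot z=\zeta Kv_\I,\qquad(\Gamma y)^\top K^{-1}\dot z=\zeta\,y^\top v\quad\text{for every }y\in\R^M.
\end{equation}

We next expand the actor field around the value function of a fixed policy.

\begin{lemma}\label{lem:expand}
Let $r\ge0$. Fix a policy $f^\circ$, and write $V^\circ=V^{f^\circ}$, $\Delta^\circ=\Delta^{f^\circ}$ and
\[
m=\sum_{\xi:\,\Delta^\circ(\xi)\ne0}f(\xi),\qquad\varrho=m+\eta+E.
\]
Then $|Q-V^\circ|+|q-V^\circ|+|v|\le C\varrho$, and
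\begin{equation}\label{eq:expand}
v(x,a)=\nu^g(x)\Big[\frac\eta{\#\A}q(x,a)-f(x,a)\big(\Delta^\circ(x,a)+O(\varrho)\big)\Big].
\end{equation}
Under \eqref{eq:regime}, there is a time after which every approximate solution satisfies
\begin{equation}\label{eq:critic2}
\dot E\le-c\eta^{n_0}E+C\zeta(m+\eta).
\end{equation}
\end{lemma}

\begin{proof}
We have $|\sum_ag(x,a)\Delta^\circ(x,a)|\le C(m+\eta)$, so \eqref{eq:pd} gives $|V^g-V^\circ|\le C(m+\eta)$. Since $0\le V^g\le1/(1-\gamma)$, clipping does not increase the distance to $V^g$. This proves the bounds on $Q$ and $q$. By \eqref{eq:fields},
\begin{equation}\label{eq:exact}
v(x,a)=\nu^g(x)\Big[\frac\eta{\#\A}q(x,a)-f(x,a)\Big(\sum_{a'}g(x,a')q(x,a')-(1-\eta)q(x,a)\Big)\Big].
\end{equation}
The sum over $a'$ equals $\bar V^{f^\circ}(x)+O(\varrho)$. This gives \eqref{eq:expand}, and hence $|v|\le C\varrho$. Inserting this bound into \eqref{eq:critic} and using \eqref{eq:scales} gives \eqref{eq:critic2}.
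\end{proof}

\begin{proposition}\label{prop:opt}
Under the hypotheses of Theorem \ref{thm:global}, every solution of \eqref{eq:ode} satisfies $\sum_{\xi\in S}f_t(\xi)\to0$.
\end{proposition}

\begin{proof}
Constants in this proof may depend on the solution.

\emph{Step 1: the value function converges.} Let $\mathcal C$ be the set of policies $f$ with $G(f)=0$. Since $\nu^f\ge c$, each $f\in\mathcal C$ has $\Delta^f=0$ on its support. By \eqref{eq:pd}, it has the same value function as any deterministic policy whose support lies in that of $f$. So $\bar V^f$ and $J(f)$ take only finitely many values on $\mathcal C$.

Lemma \ref{lem:critic} gives $E_t\to0$, so $q_t-V^{f_t}\to0$ and $v_t=G(f_t)+o(1)$. By \eqref{eq:pg},
\begin{equation}\label{eq:ascent}
\frac d{dt}J(f_t)\ge\zeta_t\big(c|G(f_t)|^2-o(1)\big).
\end{equation}
If $j\notin J(\mathcal C)$, then $|G|$ is bounded below on the compact set $\{J=j\}$. So $J(f_t)$ eventually crosses the level $j$ only upwards. Since such levels are dense, $J(f_t)$ converges.

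In the time variable $\int_0^t\zeta_s\,ds$, which tends to infinity, $G(f_t)$ is Lipschitz. If $G(f_t)$ did not tend to zero, \eqref{eq:ascent} would give increases of $J(f_t)$ by a fixed amount at arbitrarily late times. Thus $G(f_t)\to0$, and all limit points of $f_t$ lie in $\mathcal C$. The set of limit points of $\bar V^{f_t}$ is then finite and connected. Hence $\bar V^{f_t}\to\bar V^{f^\circ}$ and $\Delta^{f_t}\to\Delta^\circ$ for some $f^\circ\in\mathcal C$. We apply Lemma \ref{lem:expand} with this $f^\circ$. From $G(f_t)\to0$ we get $m_t\to0$, and so $\varrho_t\to0$.

If $\Delta^\circ\ge0$, then $f^\circ$ is optimal by \eqref{eq:pd}, so $\Delta^\circ=\Delta^*$ and we are done. Suppose instead that $S_+=\{\Delta^\circ<0\}$ is not empty. Put $S_-=\{\Delta^\circ>0\}$ and
\[
s_t=\int_0^t\zeta_u(m_u+\eta_u)\,du.
\]
Since $\beta+\varepsilon<1$, $s_t$ grows at least like a positive power of $t$.

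\emph{Step 2: a lower bound on the logits.} For $(x,a)\in S_+$ we have $V^\circ(x,a)>\bar V^{f^\circ}(x)\ge0$. So for large $t$, \eqref{eq:expand} gives
\[
v(\xi)\ge c(\eta+f(\xi))\quad(\xi\in S_+),\qquad v(\xi)\le C\eta-cf(\xi)\quad(\xi\in S_-).
\]
For a large constant $\Lambda$, it follows that $(\Lambda\mathbf 1_{S_+}-\mathbf 1_{S_-})^\top v\ge c(m+\eta)$. By \eqref{eq:z}, $\int_0^t\zeta_uv_u\,du=\Gamma^\top K^{-1}(z_t-z_0)$. Therefore
\begin{equation}\label{eq:lower}
|z_t|\ge cs_t-C.
\end{equation}

\emph{Step 3: an upper bound on the logits.} Apply \eqref{eq:z} with $y=\log f$ and insert \eqref{eq:expand}. The terms containing $\eta q\log f$ are nonpositive, and $f\log f$ is bounded. Hence
\[
\frac d{dt}\,\frac12\|z\|_{K^{-1}}^2\le C\zeta\Big(\varrho+\sum_{\xi\in S_+\cup S_-}f(\xi)\log\frac1{f(\xi)}\Big).
\]
Use the inequality $u\log(1/u)\le u\log(1/\eta)+\eta$, and add \eqref{eq:critic2}. The term $C\zeta E$ is absorbed by $-c\eta^{n_0}E$. So for large $t$,
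\[
\frac d{dt}\Big(\frac12\|z\|^2_{K^{-1}}+E\Big)\le C\dot s_t\Big(1+\log\frac1{\eta_t}\Big).
\]
Since $\eta$ is decreasing, this gives $|z_t|^2\le C+Cs_t(1+\log(1/\eta_t))$. Comparison with \eqref{eq:lower} yields $s_t\le C(1+\log(1/\eta_t))=O(\log t)$. This contradicts the polynomial growth of $s_t$.
\end{proof}

\subsection{Convergence Rates (Proof of Theorem \ref{thm:global})}

Here and in Section \ref{s:long}, $m$ and $\varrho$ refer to $f^\circ=f^*$. We recentre the energy at policies that give mass of order $\eta_t$ to each suboptimal pair:
\[
y_t=\log f_t-(\log\eta_t)\mathbf 1_S,\qquad H_t=\tfrac12\|\Gamma y_t\|^2_{K^{-1}}.
\]
A bound on $H_t$ makes $f_t(x,a)/f_t(x,a^*(x))$ comparable to $\eta_t$ on $S$, and to $1$ off $S$. By \eqref{eq:gap}, with constants that depend on $L$,
\begin{equation}\label{eq:Hbound}
H_t\le L\quad\Longrightarrow\quad c\eta_t\le f_t\le C\eta_t\text{ on }S,\quad f_t\ge c\text{ off }S,\quad c\eta_t\le J^*-J(f_t)\le C\eta_t.
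\end{equation}

\begin{lemma}\label{lem:trap}
Under the hypotheses of Theorem \ref{thm:global}, there are constants $\varrho_*,H_*,t_*>0$ such that every approximate solution satisfies
\[
\frac d{dt}(H_t+E_t)\le-\zeta_t\eta_t\qquad\text{whenever }t\ge t_*,\ \varrho_t\le\varrho_*\text{ and }H_t\ge H_*.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:z}, the bound on the defect and the bound on $\dot\eta/\eta$, we have $\dot H\le\zeta y^\top v+C|y|/(1+t)$. Choose $\varrho_*$ so small that $q\ge c$ everywhere, and that the factor $\Delta^*+O(\varrho)$ in \eqref{eq:expand} is at least $c$ on $S$. This is possible because $V^*>0$.

For $\xi\in S$ we have $f(\xi)=\eta e^{y(\xi)}$ and $v(\xi)=\eta(u_1-u_2e^{y(\xi)})$, with $u_1,u_2\in[c,C]$. Considering the two signs of $y(\xi)$ separately gives, for any fixed $\Lambda$,
\[
y(\xi)v(\xi)\le\eta\big(C_\Lambda-c|y(\xi)|\big)-\Lambda f(\xi).
\]
For $\xi\notin S$ we have $y(\xi)=\log f(\xi)\le0$ and $\Delta^*(\xi)=0$, so $y(\xi)v(\xi)\le-c\eta|y(\xi)|+C\varrho$. Summing over $\xi$ and adding \eqref{eq:critic2}, we obtain
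\[
\frac d{dt}(H+E)\le\zeta\eta(C_\Lambda-c|y|)+(C-\Lambda)\zeta m+(C\zeta-c\eta^{n_0})E+\frac{C|y|}{1+t}.
\]
Fix $\Lambda\ge C$. By \eqref{eq:scales}, the right side is at most $\zeta\eta(C_\Lambda-c|y|/2)$ for large $t$. Since $|y|\ge c\sqrt H$, the claim holds for $H_*$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
By Proposition \ref{prop:opt} and Lemma \ref{lem:critic}, eventually $\varrho_t\le\varrho_*$ and $E_t\le1$. Since $\int^\infty\zeta\eta=\infty$, Lemma \ref{lem:trap} shows that
\begin{equation}\label{eq:absorb}
H_t+E_t\le H_*+1\qquad\text{for all large }t.
\end{equation}
The first and third bounds in \eqref{eq:rate} follow from \eqref{eq:Hbound}, which also gives $m_t\le C\eta_t$. Then \eqref{eq:critic2} and Lemma \ref{lem:comp} give $E_t=O(\zeta_t\eta_t^{1-n_0})=o(\eta_t)$. Thus $|Q_t-V^*|\le C\varrho_t\le C\eta_t$ for large $t$.

Suppose that the optimal policy is unique, so that $S=\I$. Define
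\begin{equation}\label{eq:zbar}
\bar z_t(\xi)=\log\frac{\eta_tV^*(\xi)}{\#\A\,\Delta^*(\xi)},\qquad\xi\in S.
\end{equation}
The vector $u_t=z_t-\bar z_t$ is bounded by \eqref{eq:absorb}. On $S$ we have $f=e^z(1+O(\eta))$, so \eqref{eq:expand} becomes
\[
v(x,a)=\eta\Big[\frac{\nu^*(x)V^*(x,a)}{\#\A}\big(1-e^{u(x,a)}\big)+O(\eta)\Big].
\]
On bounded intervals, $s(1-e^s)\le-cs^2$. Together with \eqref{eq:z} and \eqref{eq:scales}, this gives
\[
\frac d{dt}\|u_t\|^2_{K^{-1}}\le\zeta_t\eta_t\big(-c\|u_t\|_{K^{-1}}^2+o(1)\big).
\]
Lemma \ref{lem:comp}, with an arbitrarily small constant $\mathfrak b$, shows that $u_t\to0$. This is the stated limit of $f_t/\eta_t$, and \eqref{eq:constant} follows from \eqref{eq:gap}.
\end{proof}

\subsection{Failure of Optimality (Proof of Theorem \ref{thm:sharp})}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{Step 1: the kernel.} Take the single state $x=1$ and the actions $(a_1,a_2,a_3)=(2h,0,h)$, with rewards $(2\lambda,\lambda,0)$. The numbers $h>0$ and $\lambda\in(0,1/2]$ are chosen below. Assumptions \ref{as:mdp}, \ref{as:erg} and \ref{as:pos} hold with $n_0=1$.

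Let $\varphi(a)=\big(\sigma(w_1+w_2a),\,b\sigma'(w_1+w_2a)(1,a)\big)$, viewed as an element of $L^2(\mu_0;\R^3)$. In this proof we use $a_2$ as the reference action. For $i,j\in\{1,3\}$, put
\[
z_i=P(a_i)-P(a_2),\qquad v_i=v(a_i),\qquad K_{ij}=\langle\varphi(a_i)-\varphi(0),\varphi(a_j)-\varphi(0)\rangle.
\]
By dominated convergence, $\varphi$ is differentiable at $0$ in $L^2$. The first component of its derivative is $w_2\sigma'(w_1)$, which is not the zero function. Hence $\kappa:=K_{13}/K_{33}\to2$ as $h\to0$. Fix $h$ such that $\kappa>3/2$.

Use the time $s=1+\int_0^t\zeta_u\,du$, and let a prime denote $d/ds$. Since $\beta+\varepsilon\ge1$, we have $\eta_t\le c_1/s$, where $c_1$ depends only on the schedule. As in \eqref{eq:z}, $z_i'=K_{i1}v_1+K_{i3}v_3$. The combination $y=z_1-\kappa z_3$ therefore satisfies
\[
y'=K_0v_1,\qquad K_0=K_{11}-K_{13}^2/K_{33}>0.
\]
Fix $\lambda$ so small that $3\lambda K_0(1+c_1)/(1-\gamma)\le1/2$.

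\emph{Step 2: an invariant region.} Let $\Lambda$ be large, and then let $t_1$ be large, with corresponding time $s_1$. Consider a solution which satisfies, at time $t_1$,
\begin{equation}\label{eq:open}
E<\zeta/\eta,\qquad e^{z_3}<\Lambda/s_1,\qquad y<-\kappa\log\Lambda.
\end{equation}
We claim that for all $s\ge s_1$,
\begin{equation}\label{eq:region}
e^{z_1}<1/s,\qquad e^{z_3}<\Lambda/s.
\end{equation}
Both inequalities hold at $s_1$. Suppose that one of them first fails at $s_2$.

Lemma \ref{lem:critic} gives $E_t\le C\zeta_t/\eta_t$ for $t\ge t_1$, and this bound tends to zero. Apply Lemma \ref{lem:expand} with $f^\circ$ the point mass on $a_2$, for which $\Delta^\circ(a_3)=\lambda$. On $[s_1,s_2]$, the quantity $\varrho$ is as small as we wish if $t_1$ is large. Since $V^g\le2\lambda/(1-\gamma)$, we obtain on this interval
\[
v_1\le g(a_1)q(a_1)\le\frac{3\lambda}{1-\gamma}\,\frac{1+c_1}s,\qquad v_3\le\frac{2c_1}{(1-\gamma)s}-\frac\lambda2e^{z_3}.
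\]
Therefore $y'\le1/(2s)$ and $z_3'\le C_2/s-K_{33}\lambda e^{z_3}/2$, where $C_2$ depends on neither $\Lambda$ nor $t_1$.

Choose $\Lambda$ with $K_{33}\lambda\Lambda/2>C_2+1$. If $e^{z_3}=\Lambda/s$ at $s_2$, then $(z_3+\log s)'<0$ there. This is impossible at a first exit time. For the other inequality, at $s=s_2$ we have
\[
z_1+\log s\le y(s_1)+\tfrac12\log s+\kappa\log(\Lambda/s)+\log s\le y(s_1)+\kappa\log\Lambda<0.
\]
This proves \eqref{eq:region}. Thus $f_t(a_2)\to1$, and $J(f_t)\to\lambda/(1-\gamma)=J^*/2$.

\emph{Step 3: positive probability.} The conditions \eqref{eq:open} define a nonempty open subset of $\R^{2M}$. Its preimage under the flow from time $0$ to time $t_1$ is nonempty and open. Since $\Sigma$ is positive definite, $Z_0$ lies in this preimage with positive probability.
\end{proof}

\section{Analysis of finite networks over long horizons}\label{s:long}

Assumption \ref{as:pos} and \eqref{eq:regime} hold throughout this section. Let $\mathcal U_R$ be the set of initial conditions with $|Z_0|\le R$ whose solution satisfies $H_t\le H_*+1$ for all $t\ge R$. When the optimal policy is unique, we also require $|z_t-\bar z_t|\le1$ for all $t\ge R$, with $\bar z$ as in \eqref{eq:zbar}. These sets are closed. By the proof of Theorem \ref{thm:global}, they increase to $\R^{2M}$.

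Given $\delta$, we fix $R$ so that $Z_0\in\mathcal U_R$ with probability at least $1-\delta/2$. Constants may now depend on $R$. By Lemma \ref{lem:critic}, there is $B$ such that every approximate solution that starts in the ball of radius $R+1$ satisfies
\begin{equation}\label{eq:B}
|Q_t|\le B-1,\qquad E_t\le C\zeta_t\eta_t^{-n_0}.
\end{equation}
We use this $B$ in the definitions of $\tau$ and $\Omega_N$.

\subsection{Stability of the Limit ODE}

The fields $F$ and $v$ depend on $Z$ only through $Y=(z,Q)$.

\begin{proposition}\label{prop:stable}
Assume the hypotheses of Theorem \ref{thm:limit}(ii). Let $\psi_t$ be either $\eta_t^{-n_0}$ or $1/(1+t)$. For $\lambda>0$, put $\mathfrak b_t=\lambda\psi_t\eta_t^{-n_0}$. Let $Z$ be a solution with $Z_0\in\mathcal U_R$, and let $\tilde Z$ be a Lipschitz path on $[0,T]$ such that
\[
|\tilde Z_0-Z_0|\le\lambda,\qquad\dfc_t(\tilde Z)\le\lambda\psi_t.
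\]
There are constants $c,C$, independent of $T$, $\lambda$ and the two paths, such that $\sup_{t\le T}\mathfrak b_t\le c$ implies $|\tilde Y_t-Y_t|\le C\mathfrak b_t$ on $[0,T]$.
\end{proposition}

\begin{proof}
\emph{Step 1: the field near the optimum.} We use the coordinates $(z,\phi)$, where $\phi=Q-V^g$. For a small constant $c_0$, consider the convex sets
\[
\mathcal T_t=\{(z,\phi):|z-\bar z_t|\le2,\ |\phi|\le c_0\}.
\]
On $\mathcal T_t$, the entries of $\chi=e^z$ are comparable to $\eta_t$. For large $t$ the clipping is inactive there, because $0<V^*\le1/(1-\gamma)$. By \eqref{eq:exact}, $v_\I$ is then a smooth function of $(\eta,\chi,\phi)$ near the origin. It vanishes when $\eta=0$ and $\chi=0$, and its derivative in $\chi$ at the origin is $-\mathrm{diag}(\nu^*\Delta^*)$. Hence, on $\mathcal T_t$,
\[
|v_\I|+|\partial_\phi v_\I|\le C\eta,\qquad\partial_zv_\I=\big(-\mathrm{diag}(\nu^*\Delta^*)+O(\eta+c_0)\big)\,\mathrm{diag}(\chi).
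\]
For small $c_0$ and large $t$, this gives $u^\top(\partial_zv_\I)u\le-c\eta|u|^2$ for all $u$.

\emph{Step 2: differential inequalities.} Put $X_1=\|\tilde z-z\|_{K^{-1}}$ and $X_2=\|\tilde\phi-\phi\|_{A^{-1}}$. Suppose that $t$ is large and that both paths are in $\mathcal T_t$. By \eqref{eq:z}, Step 1 and the inequality $\lambda\psi\le\eta\mathfrak b$,
\begin{equation}\label{eq:X1}
\dot X_1\le\zeta\eta\,(-c_1X_1+C_1X_2+C\mathfrak b).
\end{equation}
The critic error satisfies
\[
\dot\phi=-\alpha AL_g\phi-\Theta(t,z,\phi),\qquad\Theta=\zeta\,(\partial_zV^g)Kv_\I+\dot\eta\,\partial_\eta V^g.
\]
The error $\tilde\phi$ satisfies the same equation up to a term $O(\lambda\psi)$. On $\mathcal T_t$, the function $\Theta$ is Lipschitz in $(z,\phi)$ with constant $C\zeta$. Write
\[
L_{\tilde g}\tilde\phi-L_g\phi=L_{\tilde g}(\tilde\phi-\phi)+(L_{\tilde g}-L_g)\phi.
\]
The last term is at most $C\zeta\eta^{-n_0}X_1$ in norm, by Lemma \ref{lem:chain} and \eqref{eq:B}. With \eqref{eq:coercive}, this gives
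\begin{equation}\label{eq:X2}
\dot X_2\le\eta^{n_0}\big(-cX_2+C\zeta\eta^{-2n_0}(X_1+X_2)+C\mathfrak b\big).
\end{equation}
Here $\zeta\eta^{-2n_0}\to0$, because $2n_0\varepsilon<\beta$.

Let $W=\max(X_1,2C_1X_2/c_1)$. Use \eqref{eq:X1} when the first entry attains the maximum, and \eqref{eq:X2} otherwise. For $t$ beyond a fixed time $t_1$, we obtain
\begin{equation}\label{eq:W}
\dot W\le\mathfrak a_t(C\mathfrak b-W),\qquad\text{where }\mathfrak a_t\in\{c\zeta_t\eta_t,\ c\eta_t^{n_0}\}.
\end{equation}

\emph{Step 3: conclusion.} Enlarge $t_1$ so that $t_1\ge R$, and so that $|\phi_t|\le c_0/2$ and $|\dot{\mathfrak b}|\le\mathfrak a\mathfrak b/2$ for $t\ge t_1$. This choice is uniform over $\mathcal U_R$. On $[0,t_1]$, the function $\mathfrak b$ is comparable to $\lambda$, and Gronwall's inequality gives the claim. After $t_1$, Lemma \ref{lem:comp} and \eqref{eq:W} give $W_t\le C\mathfrak b_t$ for as long as $\tilde Z$ remains in $\mathcal T_t$. The solution $Z$ keeps a fixed distance from the boundary of $\mathcal T_t$. So if $\sup_{t\le T}\mathfrak b_t$ is small enough, $\tilde Z$ never reaches this boundary. Finally, $|\tilde Y-Y|\le CW$.
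\end{proof}

Comparing a solution with its own time shift shows that the fields decay along it.

\begin{lemma}\label{lem:speed}
Under the hypotheses of Theorem \ref{thm:limit}(ii), every solution with $Z_0\in\mathcal U_R$ satisfies
\[
|F(t,Z_t)|+\zeta_t|v(t,Z_t)|\le\frac{C\eta_t^{-n_0}}{1+t},\qquad t\ge0.
\]
\end{lemma}

\begin{proof}
For small $h>0$, let $\tilde Z_t=Z_{t+h}$. Between times $t$ and $t+h$, both $\log\eta$ and $\log\zeta$ change by at most $Ch/(1+t)$. Since $Q$ is bounded, it follows that $\dfc_t(\tilde Z)\le Ch/(1+t)$. Also $|\tilde Z_0-Z_0|\le Ch$. The function $\eta_t^{-n_0}/(1+t)$ is bounded, so Proposition \ref{prop:stable} applies with $\psi_t=1/(1+t)$ and $\lambda=Ch$. Dividing its conclusion by $h$ and letting $h\to0$ gives $|\dot Y_t|\le C\eta_t^{-n_0}/(1+t)$. Since $A$ and $K$ are invertible, the claim follows from \eqref{eq:ode} and \eqref{eq:z}.
\end{proof}

\subsection{Convergence on Growing Horizons (Proof of Theorem \ref{thm:limit}(ii))}

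\begin{proof}[Proof of Theorem \ref{thm:limit}(ii)]
We work on $\Omega_N\cap\{Z_0\in\mathcal U_R\}$, which has probability at least $1-\delta$. Write $T=T_N$. By the definition of $T_N$,
\begin{equation}\label{eq:horizon}
T<N,\qquad\eta_T^{-2n_0}\le\frac{\sqrt N}{\log^{3/2}N},\qquad(1+T)\eta_T^{-3n_0}\le\frac N{\log^3N}.
\end{equation}
Let $Y^N_t=(\Gamma P^N_t,Q^N_t)$. For a constant $\Lambda\ge1$ chosen below, define
\[
\tau'=\inf\big\{k:|Y^N_{k/N}-Y_{k/N}|>\Lambda\ell\eta_{k/N}^{-2n_0}\big\},\qquad T'=\min(T,\tau/N,\tau'/N).
\]
The constants $C$ in this proof do not depend on $\Lambda$.

For $t<T'$ we have $|Y^N_t-Y_t|\le2\Lambda\ell\eta_t^{-2n_0}$. Lemma \ref{lem:speed} and the Lipschitz property of the fields give
\begin{equation}\label{eq:split}
|F(t,Z^N_t)|\le\frac{C\eta_t^{-n_0}}{1+t}+C\Lambda\ell\eta_t^{-2n_0},\qquad
|v(t,Z^N_t)|\le\frac{C\eta_t^{-n_0}}{\zeta_t(1+t)}+C\Lambda\ell\eta_t^{-2n_0}.
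\end{equation}
Insert these bounds into \eqref{eq:disp} and use \eqref{eq:horizon}. For $t\le T'$, this gives
\begin{equation}\label{eq:lazy}
\ell+D_t\le\frac C{\sqrt N}\Big(\eta_T^{-n_0}\log N+\Lambda(1+T)\ell\eta_T^{-2n_0}\Big)\le\frac{C\Lambda\eta_T^{n_0}}{\sqrt{\log N}}.
\end{equation}

Let $\tilde Z$ be the path of Proposition \ref{prop:path} on $[0,T']$. We estimate the products in \eqref{eq:defect} by treating the two terms of each bound in \eqref{eq:split} separately. For the first terms we use $|A^Q_t-A|\le C\ell(1+t)$ and $|A^P_t-A|\le C\ell\zeta_t(1+t)$. These follow from \eqref{eq:kernel}, since $\beta<1$. For the second terms we bound both kernel errors by $C(\ell+D_t)$ and use \eqref{eq:lazy}. The result is
\[
\dfc_t(\tilde Z)\le C\ell\eta_t^{-n_0}\Big(1+\frac{\Lambda^2}{\sqrt{\log N}}\Big)\le2C\ell\eta_t^{-n_0},
\]
once $N$ is large enough in terms of $\Lambda$.

By \eqref{eq:horizon}, $\ell\eta_T^{-2n_0}\le1/\log N$. So Proposition \ref{prop:stable} applies with $\psi=\eta^{-n_0}$ and $\lambda=C\ell$. Together with \eqref{eq:close}, it gives
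\[
|Y^N_t-Y_t|\le C_3\ell\eta_t^{-2n_0},\qquad0\le t\le T',
\]
where $C_3$ does not depend on $\Lambda$. Take $\Lambda=C_3+1$. Then $T'\ne\tau'/N$. For large $N$ we also have $|Q^N_{T'}|<B$ by \eqref{eq:B}, $D_{T'}<1$ by \eqref{eq:lazy}, and $T'<N$. Hence $T'\ne\tau/N$, and so $T'=T$. Since $\log f$ is a Lipschitz function of $z$, \eqref{eq:long} follows.
\end{proof}

\subsection{Optimality of Finite Networks (Proof of Theorem \ref{thm:finite})}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
We again work on $\Omega_N\cap\{Z_0\in\mathcal U_R\}$, and we put $T=N^{1/5}$. Since $n_0\varepsilon<1$, we have $\eta_t^{-n_0}\le C(1+t)$. So Proposition \ref{prop:path} applies on $[0,T\wedge(\tau/N)]$. For large $N$, it gives
\[
\dfc_t(\tilde Z)\le C\ell(1+t)\le\frac1{1+t},\qquad|\tilde Z_t-Z^N_t|\le C\ell(1+T)<1.
\]
Thus $\tilde Z$ is an approximate solution with $|\tilde Z_0|\le R+1$, and \eqref{eq:B} applies to it. It follows that $|Q^N_t|<B$ on this interval. Also $D_t\le CTN^{-1/2}<1$. Hence $\tau>NT$.

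Let $\tilde H,\tilde E,\tilde\varrho$ be computed along $\tilde Z$. By \eqref{eq:Hbound} and \eqref{eq:B}, there is a time $t_\delta\ge\max(R,t_*)$, independent of $N$, with the following property. For $t\ge t_\delta$ we have $\tilde E_t\le1$, and $\tilde H_t\le H_*+4$ implies $\tilde\varrho_t\le\varrho_*$.

Gronwall's inequality on $[0,t_\delta]$ gives $|\tilde Z_{t_\delta}-Z_{t_\delta}|\le C\ell$. So $\tilde H_{t_\delta}\le H_*+2$ for large $N$. By Lemma \ref{lem:trap}, the function $\tilde H+\tilde E$ decreases whenever it lies in $[H_*+3,H_*+4]$. It therefore stays at most $H_*+3$ on $[t_\delta,T]$. Since $|\tilde P_t-P^N_t|<1$, the energy $H_t$ of the policy $f^N_t$ is bounded on this interval by a constant independent of $\delta$. The first claim follows from \eqref{eq:Hbound}.

For the second claim, \eqref{eq:long} and \eqref{eq:horizon} show that $f^N_{t_N}/f_{t_N}\to1$ entrywise in probability. By \eqref{eq:gap}, the ratio of the two optimality gaps then tends to one in probability. The law of the limit process does not depend on $N$, so \eqref{eq:constant} completes the proof.
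\end{proof}

\section{Conclusion}

In the online neural actor-critic algorithm, exploration supplies the critic with samples and also acts on the actor as a logarithmic barrier. Among the schedules with $n_0\varepsilon<\beta$, this barrier guarantees global optimality of the limit ODE exactly when $\beta+\varepsilon<1$. It also fixes the last-iterate rate. When the optimal policy is unique, it provides the stability needed to follow finite networks over horizons that grow polynomially with the width.

Several questions remain open. Our constants, and the time needed to reach the asymptotic regime, are not explicit. The trajectory estimate \eqref{eq:long} requires a unique optimal policy, although the optimality bounds do not. Finally, we make no claim about $t\to\infty$ at fixed $N$, where the noise from the constant critic step may eventually move the parameters out of the kernel regime.

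\appendix
\section{Positivity of the Kernel}\label{app}

Enumerate the state-action pairs as $\xi_1,\dots,\xi_M$. Suppose that $u^\top Au=0$ or $u^\top\Sigma u=0$. Since $b\ne0$ almost surely, in either case $\sum_ju_j\sigma(w\cdot\xi_j)=0$ for $\mu_0$-almost every $w$. By continuity and full support, this identity holds for all $w$.

For each $j\ge2$, choose $h_j\in\R^d$ with $h_j\cdot\xi_j=0$ and $h_j\cdot\xi_1=1$. Fix $s\in\R$, and apply to the identity the finite differences in $w$ with steps $sh_2,\dots,sh_M$. Only the term $j=1$ survives. If $u_1\ne0$, the $(M-1)$-th difference of $\sigma$ with step $s$ therefore vanishes. The sequence $n\mapsto\sigma(ns)$ is then a bounded polynomial in $n$, so $\sigma(s)=\sigma(0)$. Since $s$ is arbitrary, this contradicts Assumption \ref{as:net}. Hence $u_1=0$, and in the same way $u=0$.

\end{document}
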